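# Communication Complexity of Splitting $n$ Uniform Inputs at a Quantile, at Every Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding which of two independent uniform numbers is smaller takes four bits of transcript entropy, three more than the answer contains [1]. We study this overhead when $n$ broadcasting nodes must find, without error, which $k$ of their independent uniform inputs are the smallest. Let $p=k/n$ be bounded away from $0$ and $1$, and put $\kappa=\frac23\sqrt{2p(1-p)/\pi}$. The single-shot overhead is $(\kappa/2+o(1))\sqrt n\ln n$ nats. If $m$ instances are coded jointly, the overhead per instance is $(\kappa+o(1))\sqrt n\ln(\sqrt n/m)$ for $m=o(\sqrt n)$, and $\Theta(\sqrt n)$ for $m=\Omega(\sqrt n)$. Rectangular partitions that need not come from a protocol achieve overhead $O(\ln n)$, so the converse has to use the order in which information is revealed.

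*Index terms:* Communication complexity, interactive communication, selection, rectangular partition, finite block length.

## I. Introduction

An interactive protocol usually reveals more than the value it computes. Vaishampayan [1] determined the excess for a step of the distributed nearest lattice point search of [2]: comparing two independent uniform inputs costs four bits, and the answer is one bit. That comparison splits two nodes into a lower and an upper half. What is the excess when $n$ nodes are split, and how long a block is needed to reduce it?

This is also a nearest point problem. For $x\in(0,1)^n$, the nearest point in the translate $\{z\in\mathbb Z^n:\sum_i z_i=n-k\}$ of the lattice $A_{n-1}$ has zeros at the $k$ smallest coordinates of $x$ and ones elsewhere [3].

Node $i$ observes row $\mathbf X_i$ of an $n\times m$ array $(X_{ij})$ of independent uniform variables on $[0,1]$. Each column is an *instance*, and $S_j$ is the set of nodes holding the $k$ smallest entries of column $j$. Messages are broadcast and have finite alphabets. The transcript so far determines whether to stop and who speaks next. Each message is a measurable function of that transcript and the speaker's row. Almost surely, the protocol must stop, and its transcript $U$ must determine $S_1,\dots,S_m$.

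As in [1], cost is measured by entropy. The *overhead* per instance is

$$\Delta(n,k,m)=\inf\frac{H(U)}m-\ln\binom nk ,$$

where the infimum is over protocols. The single-shot case is $m=1$.

Fix $p_0\in(0,1/2]$. Throughout, $p=k/n\in[p_0,1-p_0]$ and $n$ is sufficiently large in terms of $p_0$. Constants $c,C>0$ and implied constants depend only on $p_0$. Put

$$\kappa=\frac23\sqrt{\frac{2p(1-p)}\pi},\qquad L=\ln\Big(e+\frac{\sqrt n}m\Big),$$

so that $1\le L\le\ln n$.

**Theorem 1.** *Under these assumptions, for every $m\ge1$,*

$$\big|\Delta(n,k,m)-\kappa\sqrt n\,L\big|\le C\sqrt n\,\ln(2L)\qquad\text{and}\qquad\Delta(n,k,m)\ge c\sqrt n .$$

For example, a single split of an even number $n$ of nodes into halves costs

$$n+\frac{\sqrt n\,\log_2n}{3\sqrt{2\pi}}+O(\sqrt n\log\log n)\quad\text{bits}.$$

Blocks of length $n^\beta$, for fixed $\beta<1/2$, multiply the overhead asymptotically by $1-2\beta$. The logarithm disappears exactly when $m=\Omega(\sqrt n)$, and no block length removes the $\sqrt n$.

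Sec. II reviews related work, and Sec. III describes a protocol. Sec. IV bounds its cost and compares protocols with partitions. The converses are in Sec. V, and Sec. VI concludes.

## II. Previous Work

The closest result is the case $n=2$, $k=m=1$ in [1]. Arrow, Pesotchinsky and Sobel [4] select the largest members of a random sample by yes/no questions, and count the questions. Interactive quantization schemes for the arg max appear in [5], [6], and message counts for top-$k$ queries in [7]. We know of no earlier converse for the present problem, for large $n$, beyond the entropy of the answer.

Gradual disclosure is known to lower the amortized cost of the AND function [8], [9]. Gaps between partitions and protocols are known in worst-case complexity for specially constructed functions [10].

Several of our tools are borrowed. The leakage of Sec. IV is a multiparty form of the additional information of [11]. The factorization of transcript probabilities and the direct-sum step in Sec. V are standard [12]. The noisy messages use the Poisson functional representation of Li and El Gamal [13]. The rank estimate in Lemma 4 is a finite form of the generalized Poisson matching lemma of Li and Anantharam [14], and Lemma 1 is a version of Bahadur's representation [15]. We include proofs of both.

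We use two further published results.

* If $F_\nu$ is the empirical distribution function of $\nu$ independent samples from $F$, then $\Pr(\sup|F_\nu-F|>t)\le2e^{-2\nu t^2}$ [16]. Hence $\mathbb E\sup|F_\nu-F|^2\le1/\nu$.
* A sum of independent centered variables $Y_l$ with total variance $\sigma^2$ is within Wasserstein-1 distance $\sigma^{-2}\sum_l\mathbb E|Y_l|^3$ of $\mathcal N(0,\sigma^2)$ [17]. Hence, for a sum $Y$ of independent Bernoulli variables with total variance $\sigma^2$,

$$\sigma\sqrt{2/\pi}-1\le\min_z\mathbb E|Y-z|\le\mathbb E|Y-\mathbb EY|\le\sigma\sqrt{2/\pi}+1. \tag{1}$$

## III. The Threshold-Tracking Protocol

### A. Location of the Cut

Consider one instance and drop the index $j$. Let $X_{(k)}$ be the $k$th smallest input, and let $\tau_i$ be the $k$th smallest among the inputs $X_{-i}$ of the nodes other than $i$. The bit $B_i=1\{X_i<\tau_i\}$ says whether $i\in S$. Define

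$$N(t)=\#\{i:X_i\le t\},\qquad G(t)=N(t)-nt,\qquad \xi_i=1\{X_i\le p\},$$

$$Z=p-\frac{G(p)}n=p-\frac1n\sum_l(\xi_l-p).$$

**Lemma 1.** *Let $T\in[0,1]$ be a random variable, possibly dependent on the inputs, with $\|T-p\|_2=O(n^{-1/2})$.*

*(a) $\|\sup_t|G(t)|\|_2\le\sqrt n$.*

*(b) $\mathbb E|G(T)-G(p)|=O(n^{1/4})$.*

*(c) If $\tau$ is $X_{(k)}$ or $\tau_i$, then $\|\tau-p\|_2=O(n^{-1/2})$ and $\mathbb E|\tau-Z|=O(n^{-3/4})$.*

*(d) $\mathbb E|N(T)-k|\le n\,\mathbb E|T-X_{(k)}|+O(n^{1/4})$.*

*Proof.* Part (a) follows from [16]. Given that $\nu$ inputs fall in an interval $I$, they are uniform on $I$. The oscillation of $G$ on $I$ is at most $|\nu-n|I||+2\nu\sup|F_\nu-F|$, so its $L^2$ norm is at most $3\sqrt{n|I|}$. Let $O_l$ be the oscillation on $\{t\in[0,1]:|t-p|\le2^l/\sqrt n\}$. For every $t\in[0,1]$,

$$|G(t)-G(p)|\le2\big(1+\sqrt n|t-p|\big)\sum_{l\ge0}2^{-l}O_l .$$

The sum has $L^2$ norm $O(n^{1/4})$, and Cauchy–Schwarz gives (b).

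Since $|N(\tau)-k|\le1$, we have $n|\tau-p|\le\sup|G|+1$, which gives the first claim of (c). The second claim, and then (d), follow from (b) and the identity

$$N(t)-k=n(t-Z)+G(t)-G(p).\qquad\square$$

### B. The Protocol

In a *pass*, nodes $1,\dots,n$ speak in turn. The transcript supplies the speaker $i$ with thresholds $t_j$, and the speaker forms the bits $b_j=1\{X_{ij}\le t_j\}$. In a *noiseless* pass it sends them.

In a pass with *noise* $\eta\le1/4$, let $Q_b$ be the law of the vector $b\in\{0,1\}^m$ after each bit is flipped independently with probability $\eta$. The speaker sends

$$Y=\arg\min_{y\in\{0,1\}^m}\ \zeta_y/Q_b(y), \tag{2}$$

where the $\zeta_y$ are public independent unit exponentials, fresh for each message. They will be fixed in Sec. IV. Averaged over them, $Y$ has law $Q_b$. Thus in each instance $\hat b=(Y-\eta)/(1-2\eta)$ estimates the speaker's bit without bias and with variance at most $4\eta$.

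Let $\delta_r=2^{-r}/L$, and let $r_0$ be the first $r$ with $\delta_r\le n^{-1/4}$. Pass $r\le r_0$ has noise $\delta_r^2$. Write $[s]$ for the point of $[0,1]$ nearest to $s$. The thresholds are chosen separately for each instance, as follows.

1. **Pass 1.** Put $s_1=p$. Node $i$ uses $t_i=[s_i]$, and $s_{i+1}=s_i-(\hat b_i-t_i)/n$. Put $T_1=[s_{n+1}]$.
2. **Passes $r=2,\dots,r_0$.** All nodes use $T_{r-1}$. Put $T_r=\big[T_{r-1}+p-\frac1n\sum_i\hat b_i\big]$.
3. **Final search.** For $l=0,1,\dots$, make noiseless passes at the two thresholds $[T_{r_0}\pm2^l/n]$ until the counts show that they enclose $X_{(k)}$. Then bisect by noiseless passes, keeping the half that contains $X_{(k)}$. Stop as soon as a noiseless pass has count $k$.

For every value of the exponentials, the final search finds $S$ whenever the inputs are distinct points of $(0,1)$.

The *mismatch* of a pass is the expected number of nodes, in one instance, whose bit $b_i$ before noise differs from $B_i$. The number counts as zero when the pass does not take place.

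**Lemma 2.** *Pass 1 has mismatch at most $(\kappa+O(1/L))\sqrt n$. For $2\le r\le r_0$, pass $r$ has mismatch $O(\delta_r\sqrt n)$. Each noiseless pass has mismatch $O(n^{1/4})$.*

*Proof.* In pass 1 the terms $\hat b_i-t_i$ are bounded martingale differences, so $\|t_i-p\|_2\le\|s_i-p\|_2=O(n^{-1/2})$. For $i\le n+1$,

$$n(s_i-Z)=\sum_{l\ge i}(\xi_l-p)+\sum_{l<i}\big((\xi_l-p)-(\hat b_l-t_l)\big).$$

The terms of the second sum are martingale differences with variance at most $\mathbb E|t_l-p|+4\delta_1^2=O(\delta_1^2)$. By (1),

$$n\,\mathbb E|s_i-Z|\le\sqrt{2p(1-p)(n-i+1)/\pi}+O(\delta_1\sqrt n). \tag{3}$$

The input $X_i$ is independent of $(t_i,\tau_i)$. Hence $\Pr(b_i\ne B_i)=\mathbb E|t_i-\tau_i|\le\mathbb E|s_i-\tau_i|$. Summing over $i$ with (3) and Lemma 1(c) proves the first claim.

Next we show that, uniformly in $r\le r_0$,

$$\|T_r-p\|_2=O(n^{-1/2}),\qquad\mathbb E|T_r-X_{(k)}|=O(\delta_r/\sqrt n). \tag{4}$$

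For $r=1$, take $i=n+1$ above. For $r\ge2$, the value of $T_r$ before clipping is $p-(G(T_{r-1})+e_r)/n$, where $e_r=\sum_i(\hat b_i-b_i)$ has $\|e_r\|_2\le2\delta_r\sqrt n$. Lemma 1(a) gives the first bound, with a constant independent of $r$. The same value differs from $Z$ by $|G(T_{r-1})-G(p)+e_r|/n$. Lemma 1(b),(c) give the second bound, because $\delta_r\ge n^{-1/4}/2$.

A pass with common threshold $T$ has mismatch $\mathbb E|N(T)-k|$. So (4) and Lemma 1(d) prove the second claim.

Every threshold of the final search lies within $2|T_{r_0}-X_{(k)}|+1/n$ of $T_{r_0}$. Assign the threshold $X_{(k)}$ to a pass that does not take place. Then (4) and Lemma 1(c),(d) prove the third claim. $\square$

## IV. Leakage and the Entropy of a Partition

Let $\mathbf B_i=(B_{i1},\dots,B_{im})$. Define the *leakage* of a protocol by

$$W=\frac1m\sum_{i=1}^nH(U\mid\mathbf X_{-i},\mathbf B_i).$$

**Lemma 3.** *Every protocol satisfies $H(U)/m=\ln\binom nk+W+O(\ln n)$.*

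*Proof.* The inputs producing a given transcript form a product $A_1\times\dots\times A_n$. The transcript has probability $\prod_i|A_i|$, and probability $|A_i|$ given compatible rows $\mathbf X_{-i}$. Since $U$ determines $\mathbf B_i$,

$$H(U)=\sum_iH(U\mid\mathbf X_{-i})=mn\,\mathbb Eh(\tau_1)+mW,$$

where $h$ is binary entropy. The variable $\tau_1$ has the Beta$(k,n-k)$ law, with mean $p$ and variance $p(1-p)/(n+1)$. Bounding binary relative entropy by $\chi^2$ gives

$$0\le h(p)-\mathbb Eh(\tau_1)=\mathbb E\,D(\tau_1\|p)\le\frac1{n+1}.$$

Finally, $nh(p)=\ln\binom nk+O(\ln n)$. $\square$

It therefore suffices to prove the bounds of Theorem 1 for the infimum of $W$. The next lemma shows that the noise in (2) leaks only through mismatches.

**Lemma 4.** *Consider a message $Y$ of node $i$ with noise $\eta$. Let $\rho$ be its rank when the vectors $y$ are sorted by increasing $\zeta_y/Q_{\mathbf B_i}(y)$. If $\mu$ is the expected Hamming distance between $b$ and $\mathbf B_i$, then*

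$$H(\rho)\le\mu\big(\ln(1+1/\mu)+1+2\ln(1/\eta)\big).$$

*Proof.* Condition on $b$ and $B=\mathbf B_i$, which are independent of the fresh exponentials. Let $d$ be their Hamming distance. If $d=0$, then $\rho=1$.

Suppose $d\ge1$. The minimum value $z$ in (2) is a unit exponential independent of $Y$. Given $Y=y$ and $z$, every other $\zeta_{y'}$ equals $zQ_b(y')$ plus a unit exponential. Thus $y'$ precedes $y$ with probability at most $zQ_b(y)Q_B(y')/Q_B(y)$. Summing over $y'$ and averaging,

$$\mathbb E[\rho\mid b,B]\le1+\max_y\frac{Q_b(y)}{Q_B(y)}=1+(\eta^{-1}-1)^d\le\eta^{-d}.$$

Hence $\Pr(\rho>1)\le\mu$ and $\mathbb E\ln\rho\le\mu\ln(1/\eta)$. Now bound $H(\rho)$ by its cross-entropy with the subprobability that gives mass $1/(1+\mu)$ to $1$ and mass $r^{-2}\mu/(1+\mu)$ to each $r\ge2$. $\square$

**Theorem 2.** *Some deterministic protocol has $W\le\kappa\sqrt n\,L+O(\sqrt n\ln(2L))$.*

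*Proof.* We bound the average of $W$ over the exponentials. Given these, $\mathbf X_{-i}$ and $\mathbf B_i$, the transcript can be rebuilt from the ranks of node $i$'s noisy messages and the mismatch indicators of its noiseless bits. It suffices to add the entropies of these variables.

By Lemma 4 and concavity, a pass with noise $\eta$ and mismatch at most $D$ contributes at most

$$D\Big(\ln\Big(1+\frac n{mD}\Big)+1+2\ln\frac1\eta\Big).$$

By Lemma 2, pass 1 contributes at most $\kappa\sqrt nL+O(\sqrt n\ln(2L))$. The other noisy passes contribute

$$O\Big(\sqrt n\sum_{r\ge2}\delta_r\big(L+\ln(1/\delta_r)\big)\Big)=O(\sqrt n).$$

A noiseless pass contributes at most $nh(D/n)=O(n^{1/4}\ln n)$, and enclosing $X_{(k)}$ takes $O(\ln n)$ passes. The search continues after $a$ bisections only if $X_{(k+1)}-X_{(k)}\le2^{-a}$, which has probability at most $n2^{-a}$. The late bisections therefore contribute at most $\sum_{a\ge3\log_2n}nh(n2^{-a})=O(1)$. The whole final search contributes $O(n^{1/4}\ln^2n)$.

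Fix values of the exponentials for which $W$ is at most its average. $\square$

The converse in [1] works by bounding the entropy of all zero-error rectangular partitions. That approach cannot prove Theorem 1.

**Theorem 3.** *Up to a null set, $[0,1]^n$ has a partition into boxes, with $S$ constant on each, whose entropy is at most $\ln\binom nk+6\ln n+2$.*

*Proof.* Let $I$ be the dyadic interval of length $2^{-\lceil3\log_2n\rceil}$ containing $X_{(k)}$, and let $M$ be the set of nodes with inputs in $I$. Record $S$, $I$ and $M$. Then record further binary digits of all inputs in $M$, one digit each per round, until their strings are distinct.

The record confines each input to an interval: to the left of $I$, to the right of $I$, or to a dyadic subinterval of $I$. Every point of the resulting box has the same record, so these boxes form a partition.

We have $H(S)=\ln\binom nk$ and $H(I)\le3\ln n+\ln2$. Also $\mathbb E|M|\le1+\binom n2n^{-3}\le2$, so $H(M)\le\ln n+\mathbb E|M|\ln n\le3\ln n$. Round $l\ge0$ has at most $n$ digits and occurs with probability at most $\binom n2n^{-3}2^{-l}$. Given $M$, the digit strings are prefix-free, and their overall mean length is at most $1$. They add at most $\ln2$. $\square$

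## V. Converses

The following example motivates the argument.

**Example 1.** A node announces whether $X\le t$ while its cut $\tau$, independent of $X$, is still uncertain. Inputs between $t$ and $\tau$ then get a different transcript from the other inputs on their side of $\tau$. Their expected measure is at least $\min_z\mathbb E|\tau-z|$.

We show that almost every node incurs such a loss in every protocol, whatever sets its messages describe.

### A. Sensitivity Near the Cut

Consider one instance, and allow the nodes private coins. Let $P_x$ be the law of the transcript on input $x$, and let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. Obtain $X^{(i)}$ from $X$ by redrawing $X_i$ uniformly on its side of $\tau_i$. For $1\le K\le\ln n$, put

$$J=\Big[p-\frac K{\sqrt n},\,p+\frac K{\sqrt n}\Big],\qquad\Gamma=\sum_i\mathbb E\Big[1\{X_i\in J\}\,\|P_X-P_{X^{(i)}}\|\Big].$$

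**Lemma 5.** *Every deterministic zero-error protocol satisfies*

$$\Gamma\ge(\kappa-1/K)\sqrt n-O(n^{1/4}). \tag{5}$$

*Every zero-error protocol with private coins satisfies*

$$\Gamma\ge\tfrac14\big(\kappa/\sqrt2-1/K\big)\sqrt n-O(n^{1/4}). \tag{6}$$

*Proof.* **Step 1: two reference inputs per node.** Generate the inputs as $X_i=V_i^{\xi_i}$. Here $\xi_i$ is Bernoulli$(p)$, $V_i^1$ is uniform on $[0,p]$, $V_i^0$ is uniform on $(p,1]$, and all are independent. Let $V$ collect the $2n$ reference inputs. Put

$$Z_i=p-\frac1n\sum_{l\ne i}(\xi_l-p),\qquad d_i(x)=\Big\|P_{(x,X_{-i})}-P_{(V_i^{1\{x<Z_i\}},\,X_{-i})}\Big\|.$$

Write the $i$th term of $\Gamma$ as an integral over $X_i=x\in J$. Given $X_{-i}$, the law of the redrawn input is within total variation $|\tau_i-p|/p_0$ of the law of $V_i^{1\{x<\tau_i\}}$. Making this substitution changes $\Gamma$ by $O(K)$. Replacing $\tau_i$ by $Z_i$ then changes it by at most $\sum_i\mathbb E|\tau_i-Z_i|=O(n^{1/4})$, by Lemma 1(c). Thus

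$$\Gamma\ge\sum_i\int_J\mathbb E\,d_i(x)\,dx-O(n^{1/4}). \tag{7}$$

**Step 2: exposure.** On input $x$, the probability of reaching a partial transcript $u$ factors as $\prod_la_l^u(x_l)$. Only the speaker's factor changes with each message. Condition on $V$ and put

$$\alpha_l^b=a_l^u(V_l^b),\qquad\bar\alpha_l=p\alpha_l^1+(1-p)\alpha_l^0.$$

Then $\Pr(u\mid V)=\prod_l\bar\alpha_l$, and we consider only those $u$ for which this is positive. Given $(V,u)$, the bits $\xi_l$ are independent with means $p\alpha_l^1/\bar\alpha_l$.

Say that node $i$ is *exposed* at the first $u$ on a path at which one of $\alpha_i^0,\alpha_i^1$ is at least twice the other. These $u$ form a prefix-free set $\mathcal E_i$. Therefore

$$d_i(x)\ge\frac12\sum_{u\in\mathcal E_i}\Big|a_i^u(x)-\alpha_i^{1\{x<Z_i\}}\Big|\prod_{l\ne i}a_l^u(X_l).$$

Let $g_{i,u}(x)$ be the smaller of $\Pr(Z_i>x\mid V,u)$ and $\Pr(Z_i\le x\mid V,u)$. Averaging over $\xi_{-i}$ and using the triangle inequality,

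$$\mathbb E[d_i(x)\mid V]\ge\frac12\sum_{u\in\mathcal E_i}|\alpha_i^1-\alpha_i^0|\,g_{i,u}(x)\prod_{l\ne i}\bar\alpha_l\ \ge\ \theta\sum_{u\in\mathcal E_i}\Pr(u\mid V)\,g_{i,u}(x). \tag{8}$$

The last step holds with $\theta=1/4$, because $|\alpha_i^1-\alpha_i^0|\ge\bar\alpha_i/2$ at exposure.

For a deterministic protocol it holds with $\theta=1$. In that case $\mathcal E_i$ consists of pairs of siblings, the two different replies of $V_i^0$ and $V_i^1$. The members of a pair share $g_{i,u}$ and $\prod_{l\ne i}\bar\alpha_l$. Both have $|\alpha_i^1-\alpha_i^0|=1$, and their values of $\bar\alpha_i$ add to $1$.

**Step 3: uncertainty at exposure.** Suppose $r$ nodes are still unexposed at $u\in\mathcal E_i$. The odds of each of their bits are within a factor $2$ of the prior odds. Each therefore has conditional variance at least $v=p(1-p)/2$. For a deterministic protocol the odds are unchanged, and we take $v=p(1-p)$. By (1),

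$$\int_{\mathbb R}g_{i,u}(x)\,dx=\min_z\mathbb E\big[|Z_i-z|\,\big|\,V,u\big]\ge\frac{\sqrt{2vr/\pi}-1}n. \tag{9}$$

The part of this integral outside $J$ is at most $\mathbb E[(|Z_i-p|-K/\sqrt n)^+\mid V,u]$. After weighting by $\Pr(u\mid V)$, summing over $u$ and $i$, and averaging over $V$, these parts total at most

$$\frac{\sqrt n}K\sum_i\mathbb E(Z_i-p)^2\le\frac{\sqrt n}K. \tag{10}$$

**Step 4: almost every node is exposed.** Let $\nu$ be the number of nodes never exposed. If node $i$ is one of them, the final transcript has positive probability on both $(V_i^0,X_{-i})$ and $(V_i^1,X_{-i})$. Both inputs have absolutely continuous laws, so the protocol is almost surely correct on them. Hence $V_i^0$ and $V_i^1$ lie on the same side of $\tau_i$. That event has probability at most $\mathbb E|\tau_i-p|/p_0$, so $\mathbb E\nu=O(\sqrt n)$.

Each message exposes at most one node. The successive exposures on a path thus have $r=n-1,n-2,\dots,\nu$. Combining (7)–(10),

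$$\Gamma\ge\theta\left(\mathbb E\sum_{r=\nu}^{n-1}\frac{\sqrt{2vr/\pi}-1}n-\frac{\sqrt n}K\right)-O(n^{1/4}).$$

The expectation is at least $\frac23\sqrt{2vn/\pi}-O(1)$. The two choices of $(\theta,v)$ give (5) and (6). $\square$

### B. A Lower Bound for All Block Lengths

**Theorem 4.** *Every protocol, of any block length, has $W\ge c\sqrt n$.*

*Proof.* Given $(\mathbf X_{-i},\mathbf B_i)$, the entries of $\mathbf X_i$ are independent. Different instances are also independent. These two facts give, in turn,

$$H(U\mid\mathbf X_{-i},\mathbf B_i)\ge\sum_jI(X_{ij};U\mid\mathbf X_{-i},\mathbf B_i)\ge\sum_jI(X_{ij};U\mid X_{-i,j},B_{ij}). \tag{11}$$

Fix $j$ and regard each node's other entries as its private coins. This gives a protocol for one instance. Let $\bar P_i$ be the law of $U$ given $(X_{-i},B_i)$. The $j$th term on the right of (11) is $I_i=\mathbb E\,D(P_X\|\bar P_i)$.

Pinsker's inequality gives $\mathbb E\|P_X-\bar P_i\|^2\le I_i/2$. The same holds for $X^{(i)}$, which has the same conditional law as $X$. By the triangle and Cauchy–Schwarz inequalities,

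$$\Gamma\le\sum_i\sqrt{2|J|I_i}\le\Big(4K\sqrt n\sum_iI_i\Big)^{1/2}.$$

With $K=4/\kappa$, (6) gives $\Gamma=\Omega(\sqrt n)$. Hence $\sum_iI_i\ge c\sqrt n$. Average over $j$ and apply (11). $\square$

### C. The Sharp Lower Bound

**Theorem 5.** *Every protocol has $W\ge\kappa\sqrt n\,L-O(\sqrt n\ln(2L))$.*

*Proof.* Put $s=\sqrt n/m$. For bounded $s$ the claim follows from $W\ge0$, so assume that $s$ exceeds a large constant. Take $K=L$ and

$$\lambda=\frac{2m|J|}{p_0}=\frac{4L}{p_0s}\le\frac12 .$$

Fix $i$ and condition on a value of $(\mathbf X_{-i},\mathbf B_i)$. The entries $X_{ij}$ are then independent, each uniform on one side of $\tau_{ij}$. A side that meets $J$ has length at least $p_0/2$. So the independent events $F_j=\{X_{ij}\in J\}$ satisfy $\sum_j\Pr(F_j)\le\lambda$.

Let $U^{(j)}$ be the transcript after $X_{ij}$ is redrawn on its side, and let $u^*$ be a most likely transcript. Put

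$$\gamma_i=\sum_j\Pr\big(F_j,\ U\ne U^{(j)}\big)\le\lambda,\qquad q=\Pr(U\ne u^*).$$

If $U\ne U^{(j)}$, then one of the two differs from $u^*$. The transcript $U^{(j)}$ is independent of $F_j$ and has the law of $U$. Writing $M$ for the number of events $F_j$ that occur, we obtain

$$\gamma_i\le\mathbb E\big[M\,1\{U\ne u^*\}\big]+\lambda q\le q+\mathbb E\binom M2+\lambda q\le q+\frac{\lambda^2}2+\lambda q .$$

Together with $\gamma_i\le\lambda$, this gives $\min(q,\lambda)\ge\gamma_i-2\lambda^2$.

The conditional entropy of $U$ is at least $h(q)$ if $q\le1/2$, and at least $\ln2$ otherwise. In both cases it is at least

$$\min(q,\lambda)\ln(1/\lambda)\ge(\gamma_i-2\lambda^2)\ln(1/\lambda). \tag{12}$$

Now remove the conditioning. For each $j$, almost every fixing of the other instances leaves a deterministic zero-error protocol for instance $j$. For that protocol, the total variation distance in $\Gamma$ is the indicator that the transcript changes. So (5) gives

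$$\frac1m\sum_i\mathbb E\gamma_i\ge\big(\kappa-O(1/L)\big)\sqrt n.$$

Also $n\lambda^2/m=O(\sqrt nL^2/s)=O(\sqrt n/L)$, and $\ln(1/\lambda)=L-O(\ln(2L))$. Averaging (12), summing over $i$ and dividing by $m$ proves the claim. $\square$

Lemma 3 and Theorems 2, 4 and 5 together prove Theorem 1.

**Remark 1.** Only the order of the inputs matters. Theorem 1 therefore holds for independent inputs with any known common continuous distribution function.

## VI. Summary and Conclusions

For zero-error splitting of $n$ independent uniform inputs at a quantile bounded away from $0$ and $1$, the overhead has order $\sqrt n\ln(e+\sqrt n/m)$ at every block length $m$. Its leading constant is $\kappa$ whenever $m=o(\sqrt n)$. The overhead arises because nodes must speak while the cut is still uncertain, a constraint that rectangular partitions do not capture. We have not determined the constant for $m=\Omega(\sqrt n)$, and the range $k=o(n)$ is not covered.
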